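# A Short Proof of the $(1/\epsilon,\,1-\epsilon)$ Streaming Guarantee for Minimum Cost Submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Pham, Trung and Nguyen stated that Minimum cost Submodular Cover (MSC) has a $(1/\epsilon,1-\epsilon)$-bicriteria streaming algorithm with $O(n)$ memory, $O(\frac1\epsilon\log\frac n\epsilon)$ passes and $O(\frac n\epsilon\log\frac n\epsilon)$ queries. We give a short, self-contained proof of these guarantees for a simpler algorithm. It covers every $\epsilon\in(0,1)$, every normalized monotone submodular function on $n\ge2$ elements given by a value oracle, and all nonnegative additive costs. The algorithm keeps its partial solution just short of the target and then buys the cheapest element that completes it. It needs only $O(\frac1\epsilon\log n)$ passes and $O(\frac n\epsilon\log n)$ queries. Some change of algorithm is necessary, since we show that the original pseudocode can violate its stated cost bound.

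**Keywords:** Submodular Cover, Bicriteria Approximation, Streaming Algorithm

## 1 Introduction

In the Minimum cost Submodular Cover problem (MSC), each of the $n$ elements of a ground set $V$ has a nonnegative cost. Given a normalized monotone submodular function $f$ and a threshold $0<T\le f(V)$, we seek a cheapest set of value at least $T$. We denote its cost by $\mathsf{opt}$. The problem contains weighted set cover, and it models tasks such as data summarization and the selection of influential users in a network.

The main theorem of Tran *et al.* [9] asserts that a multi-pass algorithm, StrMSC, reaches value $(1-\epsilon)T$ at cost at most $\mathsf{opt}/\epsilon$, with a near-linear number of queries that does not depend on the costs. Their argument splits $V$ into three cost classes and passes to a contracted instance. It then imposes a budget on each pass, tracks a best singleton, and balances two cases by means of two parameters.

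The delicate point is the exact factor $1/\epsilon$. Plain thresholding with a guess of $\mathsf{opt}$ accurate to a factor $1+\delta$ gives $(1+\delta)/\epsilon$. Rescaling $\epsilon$ does not remove this loss, because increasing $\epsilon$ weakens the value guarantee and decreasing it weakens the cost guarantee.

**Our contributions** are the following.

- We prove all three assertions of the theorem of [9], for every $\epsilon\in(0,1)$ and $n\ge 2$, for a simplified deterministic algorithm (Theorem 1). The logarithmic factor improves from $\log(n/\epsilon)$ to $\log n$. The proof examines a single round of the algorithm and relies on no outside result.
- We give a unit-cost instance on which StrMSC, as printed, exceeds $\mathsf{opt}/\epsilon$ (Section 5). The theorem of [9] must therefore be read as asserting the existence of an algorithm with the stated guarantees, and that is the statement we prove.

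The main idea is to treat the last element separately. A threshold pass builds a set $S$ but refuses any element that would bring its value to $(1-\epsilon)T$. Bounding the value of $S$ in this way also bounds its cost, and the saving absorbs the error in the guess. We then show that some element of an optimal solution completes $S$, and that exactly enough budget remains to pay for it.

**Organization.** Section 2 reviews earlier work and the ideas we borrow. Section 3 fixes notation. Section 4 contains the algorithm and the whole proof. Section 5 compares it with StrMSC, and Section 6 concludes.

## 2 Related Works

Wolsey [11] proved a logarithmic ratio for the greedy algorithm for MSC, which may use a quadratic number of queries. Faster algorithms grow one solution under a decreasing threshold. Soma and Yoshida [8] did this on the integer lattice. For unit costs, Chen and Crawford [2] obtained a $(1+\ln(2/\epsilon),1-\epsilon)$ guarantee with $O(\frac n\epsilon\log\frac n\epsilon)$ queries. Feldman and Kuhnle [5] showed that density greedy reaches a $1-\epsilon$ fraction of the optimum under a knapsack constraint while exceeding the budget by a factor of at most $1+\ln(1/\epsilon)$.

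For small $\epsilon$ these logarithmic ratios are better than $1/\epsilon$, and we do not claim to improve on them. Their analyses follow the residual value throughout the run. Moreover, a ratio of the form $(1+\delta)(1+\ln(1/\epsilon))$ stays below $1/\epsilon$ as $\epsilon\to1$ only if $\delta=O((1-\epsilon)^2)$. Thresholds that fine would exceed the pass bound of [9].

In the streaming model, Norouzi-Fard *et al.* [6] studied unit costs and Crawford [3] studied non-monotone functions. Wang *et al.* [10] studied weighted $k$-submodular cover, where they reach value $(1-\epsilon)T/2$ in the monotone case. The density threshold $\epsilon T/B$, with $B$ ranging over a geometric sequence of guesses, is standard in this line of work. We use it in the same form as [10].

We borrow three further ideas.

- The estimate of $\mathsf{opt}$ from the shortest feasible prefix in cost order is due to Ran, Zhang and Tang [7], and is also used in [9].
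- Setting aside the items that would finish a cover, and using them only as final items, comes from the greedy heuristic for min-knapsack. See Csirik *et al.* [4]; the heuristic is usually attributed to Gens and Levner.
- The technique closest to ours is that of Greedy+Max and Sieve+Max, due to Avdiukhin, Yaroslavtsev and Zhou [1], for maximization under a knapsack constraint. They augment partial solutions by one element and analyze this through the costliest optimal element. Inequality (4) below is a threshold version of their Lemma 2.5.

What we add is a combination of these ideas, with a choice of guess, that yields exactly $1/\epsilon$. It needs neither the differential inequalities of [1] nor the augmentation of every prefix.

## 3 Preliminaries

Let $|V|=n\ge2$. We write $S+e$ for $S\cup\{e\}$ and $f(e|S)$ for $f(S+e)-f(S)$. The function $f:2^V\to\mathbb R_{\ge0}$ is assumed to be

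- *normalized*: $f(\emptyset)=0$;
- *monotone*: $f(X)\le f(Y)$ for $X\subseteq Y$;
- *submodular*: $f(e|X)\ge f(e|Y)$ for $X\subseteq Y$ and $e\notin Y$.

Adding the elements of $Y\setminus X$ to $X$ one at a time shows that, for all $X,Y\subseteq V$,

$$f(Y)\le f(X\cup Y)\le f(X)+\sum_{y\in Y\setminus X}f(y|X).\tag{1}$$

Costs are nonnegative and $c(S)=\sum_{e\in S}c(e)$. Given $0<T\le f(V)$, a set is *feasible* if its value is at least $T$. We fix a cheapest feasible set $O$, which is nonempty, and put $\mathsf{opt}=c(O)$. An **$(x,y)$-bicriteria approximation** is a set of cost at most $x\cdot\mathsf{opt}$ and value at least $yT$.

We take $\epsilon\in(0,1)$, since for $\epsilon\ge1$ the empty set already meets both requirements. Put $\tau=(1-\epsilon)T$. An element $e$ *completes* a set $S$ if $f(S+e)\ge\tau$.

**Streaming model.** A pass presents every element once, together with its cost, in an arbitrary order. A query is one evaluation of $f$. Memory is the number of stored elements and numbers. As in [9], the allowance of $O(n)$ memory lets the first pass store and sort $V$.

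## 4 Proposed Algorithm

**Algorithm description.** The first phase (lines 1–3) finds a feasible set $A$ and a number $b$ that estimates $\mathsf{opt}$ within a factor $n$. The second phase (lines 4–9) runs one *round* for each guess $B$. A round uses one pass to collect elements of high density that do not complete the current set, and another pass to find the cheapest completion. The cheapest set found is kept in $A$.

---

**Algorithm 1**

**Input:** an instance $(V,f,T)$ with costs $c$, and $\epsilon\in(0,1)$

*// Phase 1: Estimating the optimum*

1. Read $V$ and order it so that $c(u_1)\le\dots\le c(u_n)$.
2. Let $A=\{u_1,\dots,u_j\}$ be the shortest feasible prefix, and set $b\leftarrow c(u_j)$.
3. **if** $b=0$ **then return** $A$.

*// Phase 2: Building and completing*

4. **for** $i=0,1,\dots,m$, where $m=\lceil(\ln n)/\epsilon\rceil$, **do**
5. &emsp; $B\leftarrow b/(1-\epsilon)^i$, $\;S\leftarrow\emptyset$.
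6. &emsp; **foreach** $e\in V$ **do**
7. &emsp;&emsp; **if** $f(S+e)<\tau$ **and** $f(e|S)\ge\frac{\epsilon T}{B}\,c(e)$ **then** $S\leftarrow S+e$.
8. &emsp; In another pass, find a cheapest $e\in V$ that completes $S$.
9. &emsp; **if** $e$ exists **and** $c(S+e)<c(A)$ **then** $A\leftarrow S+e$.
10. **return** $A$.

---

**Theoretical Analysis.** The following theorem contains all the guarantees stated in [9, Theorem 1].

**Theorem 1.** *Let $f$ be normalized, monotone and submodular on $n\ge2$ elements, let the costs be nonnegative and additive, and let $0<T\le f(V)$ and $\epsilon\in(0,1)$. Then Algorithm 1*

- *returns a set $A$ with $f(A)\ge(1-\epsilon)T$ and $c(A)\le\mathsf{opt}/\epsilon$;*
- *uses $O(n)$ memory and $O(\frac1\epsilon\log n)$ passes;*
- *makes $O(\frac n\epsilon\log n)$ queries.*

*Proof.* The set $A$ always has value at least $\tau$, and its cost never increases. If $b=0$, its cost is zero. So assume $b>0$. It suffices to find one round in which $S$ has a completion of total cost at most $\mathsf{opt}/\epsilon$.

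The prefix $\{u_1,\dots,u_j\}$ is feasible, and $O$ is not contained in the infeasible prefix $\{u_1,\dots,u_{j-1}\}$. Hence $b\le\mathsf{opt}\le nb$. Let $z$ be a costliest element of $O$, and put

$$M=\mathsf{opt}-\epsilon\,c(z),\qquad\text{so that}\qquad(1-\epsilon)b\le M\le nb.$$

The last guess is at least $b\exp(\epsilon m)\ge nb$, so there is a first guess $B\ge M$. Since $(1-\epsilon)B$ is either the preceding guess or $(1-\epsilon)b$, we have

$$(1-\epsilon)B\le M\le B.\tag{2}$$

Let $S$ be the set that lines 6–7 produce for this guess.

**Approximation guarantees.** Line 7 keeps $f(S)<\tau$, and each accepted element costs at most $B/(\epsilon T)$ times its gain. The gains sum to $f(S)$, so (2) gives

$$c(S)\le\frac{B}{\epsilon T}\,f(S)\le\frac{(1-\epsilon)B}{\epsilon}\le\frac M\epsilon=\frac{\mathsf{opt}}\epsilon-c(z).\tag{3}$$

It remains to show that some element of $O$ completes $S$, because every such element costs at most $c(z)$.

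Suppose that none does. By monotonicity, each $o\in O\setminus S$ passed the first test of line 7 when it arrived, so it failed the second. By submodularity, $f(o|S+z)\le\frac{\epsilon T}{B}c(o)$ for every $o\in O\setminus(S+z)$. These elements have total cost at most $\mathsf{opt}-c(z)\le M\le B$. Thus (1) gives

$$T\le f(O)\le f(S+z)+\sum_{o\in O\setminus(S+z)}f(o|S+z)\le f(S+z)+\epsilon T.\tag{4}$$

So $z$ completes $S$, a contradiction.

**Complexities.** There is one initial pass, followed by two passes in each of $m+1$ rounds. This makes $2m+3=O(\frac1\epsilon\log n)$ passes. With the current value $f(S)$ stored, each pass takes at most $n$ queries, and so does line 2. The algorithm holds a constant number of subsets of $V$ and $O(n)$ numbers. $\square$

Only Phase 1 stores the ground set. Phase 2 keeps $S$, $A$ and one candidate for line 8, and the order of the stream may change from pass to pass.

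## 5 Comparison with StrMSC

### 5.1 Structure of the Two Proofs

The table shows what replaces each part of the argument in [9].

| In [9] | In Section 4 |
|---|---|
| Three cost classes $V_0,V',V_1$ | The ground set is left intact |
| A contracted instance $(V',f',T')$, its own optimum, and a transfer back to $V$ | Not needed |
| A cost budget in each pass | The test $f(S+e)<\tau$, which gives (3) |
| The better of the threshold set and a singleton | The cheapest completion |
| Two cases balanced by parameters $\alpha,\beta$ | Inequality (4) |
| A separate argument for early termination | Not needed |

### 5.2 An Instance on Which StrMSC Exceeds Its Bound

StrMSC sets $\alpha=2(1-\epsilon)$ and $\beta=(1+\epsilon)\alpha/(2-\alpha)$. With these values, the factor in inequality (8) of [9] is

$$1-\frac{(1+\epsilon)\alpha}{\beta}=\alpha-1=1-2\epsilon,$$

whereas the next step of that proof uses $1-\epsilon$. The following instance shows that the gap affects the algorithm as well as its analysis.

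Take $\epsilon=1/4$, $T=100$, unit costs and an additive function $f$. The stream consists of 200 elements of value 0, then one element of value 70, then 200 elements of value 1. This is also a nondecreasing cost order, and we use it to break ties in the sort. Here $\mathsf{opt}=31$, so the claimed bound is $\mathsf{opt}/\epsilon=124$.

On this instance $V_0=V_1=\emptyset$, and the feasible prefix $S^0$ costs 231. For the guess $u=(5/4)^v$, StrMSC accepts elements of gain at least $40/u$ within a budget of $15u/4$. It stops after the first pass that yields value at least 75.

While $u<40$, neither the threshold set nor any singleton has value above 70. The first larger guess is $u=(5/4)^{17}\approx44.4$. In that pass the elements of value 1 are accepted until the budget, about $166.5$, is exhausted. StrMSC therefore returns a set of cost $166>124$.

On the same instance, Algorithm 1 returns the element of value 70 together with five elements of value 1.

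## 6 Conclusion

For normalized monotone submodular functions, nonnegative additive costs and every $\epsilon\in(0,1)$, a $(1/\epsilon,1-\epsilon)$-bicriteria approximation for MSC can be found with $O(n)$ memory, $O(\frac1\epsilon\log n)$ passes and $O(\frac n\epsilon\log n)$ queries. Once the guess is chosen as in (2), the proof consists of two inequalities: (3) shows that the partial solution leaves room for any one optimal element, and (4) shows that one such element is enough.
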